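# On the Optimal Uniform Bound for a Reaction-Diffusion Model of Chemotherapy with Slowly Diffusing Immune Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a reaction-diffusion system for normal, tumor and immune cells and a drug, whose solutions were shown by H.-M. Yin to be uniformly bounded. We ask how small this bound can be made when the immune diffusivity is of order $\varepsilon$ and the other diffusivities are of order one. Let $L=\log(1/\varepsilon)$. For measurable coefficients, we prove that the immune density is at most a constant times $(\varepsilon L)^{-1/2}$, $(\varepsilon L^2)^{-1}$ and $\varepsilon^{-1}$ in dimensions $n=1$, $n=2$ and $n\ge3$, respectively. Suppose that immune cells have a positive net growth rate at some tumor density below the carrying capacity, and that the fixed bounds on the data are large enough. Then the first two rates are attained in every smooth bounded domain. The third is attained up to a factor $L$ in every such domain, and exactly in a ball for a smaller range of parameters. In that range, in a ball of any dimension, the system with immobile immune cells has an unbounded solution.

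## 1. Introduction

Tumor cells stimulate the proliferation of immune cells, which in turn destroy them. In many models of cancer treatment, this loss of tumor cells is the only mechanism that limits the immune population. It controls the total number of immune cells. It is less clear how well it controls their local density.

The kinetics considered here go back to Kuznetsov-Makalkin-Taylor-Perelson [10]. De Pillis and Radunskaya [6] analyzed an ODE model which includes normal cells and a drug, and Ansarizadeh-Singh-Richards [2] studied it with diffusion in one space dimension. In 2022, Yin [18] considered the following system in $Q=\Omega\times(0,\infty)$, where $\Omega\subset R^n$ is a bounded domain:

$$
\begin{aligned}
N_t&=\nabla\cdot(d_1\nabla N)+r_1N(1-b_1N)-c_4TN-a_3(1-e^{-U})N,\\
T_t&=\nabla\cdot(d_2\nabla T)+f(T)-c_2IT-c_3TN-a_2(1-e^{-U})T,\\
I_t&=\nabla\cdot(d_3\nabla I)+s(x,t)+g(T)I-a_1(1-e^{-U})I,\\
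U_t&=\nabla\cdot(d_4\nabla U)+v(x,t)H(N-a_0)-k_2U.
\end{aligned}\tag{1.1}
$$

Here $N,T,I,U$ are the densities of normal cells, tumor cells, immune cells and drug, $H$ is a smoothed Heaviside function, and

$$
f(T)=r_2T\Big(1-\frac TK\Big),\quad K=\frac1{b_2},\qquad g(T)=\frac{\rho T}{\alpha+T}-c_1T-k_1 .
$$

Each component has zero flux on $S=\partial\Omega$, and the initial values are $(N_0,T_0,I_0,U_0)$.

Theorem 2.3 of [18] bounds the solution uniformly in time for measurable coefficients $d_i(x,t)$ that are bounded above and away from zero. The bounds for $N,T,U$ do not involve the $d_i$. The bound for $I$ does, because it is deduced from an $L^1$ estimate, as in Alikakos [1]. If $d_3$ is of order $\varepsilon$, this passage from $L^1$ to $L^\infty$ costs a factor $\varepsilon^{-n/2}$. The kernel comparison of Martin-Pierre [15] for related systems produces the same factor.

Liu-Yin [12] recently obtained bounds on finite time intervals for an extension of (1.1). Morgan-Tang-Yin [16] obtained uniform bounds for a variant with an additional logistic term in the immune equation. Neither paper studies the size of the bound for (1.1). For steady states with constant coefficients, the classical maximum principle argument for a linear combination of $T$ and $\varepsilon I$ gives the order $\varepsilon^{-1}$. That argument does not apply to time-dependent solutions.

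There is also related work on systems with an immobile species. Härting and Marciniak-Czochra [9] observed growing spikes numerically in a model of early carcinogenesis. Unbounded growth was proved in [13] for its shadow limit, in which the other species diffuses infinitely fast. Finite-time blowup was proved in [14] for systems with superlinear growth.

We have two aims: to improve the bound of [18], and to show where the improvement must stop. Let $M(\varepsilon)$ be the best constant in the estimate $I\le M(\varepsilon)$, as defined in Section 2. Put $L=\log(1/\varepsilon)$ and

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $\Phi_n$ | $(\varepsilon L)^{-1/2}$ | $(\varepsilon L^2)^{-1}$ | $\varepsilon^{-1}$ |
| $\Psi_n$ | $(\varepsilon L)^{-1/2}$ | $(\varepsilon L^2)^{-1}$ | $(\varepsilon L)^{-1}$ |

In smooth domains, we prove $M(\varepsilon)\le C\Phi_n$ for all positive parameters. If $\max_{[0,K]}g<0$, then $M(\varepsilon)$ is bounded. If $\max_{[0,K]}g>0$ and the fixed bounds on the data are large enough, then $M(\varepsilon)\ge c\Psi_n$. This condition on $g$ holds for the fitted values of [10], listed in [12, Table 1].

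For $n\ge3$ we remove the remaining logarithm when $\Omega$ is a ball, $g'(K)<0$, and $g(K)$ is negative and small. In the other cases with $n\ge3$, this factor remains open.

The rate $\Psi_n$ has a simple interpretation. A small immune colony needs a time of order $L$ to become large, and it spreads over a distance $(\varepsilon L)^{1/2}$ meanwhile. It begins to deplete the tumor once its mass is comparable to the capacity of a ball of that radius. The larger rate $\varepsilon^{-1}$ comes from the inactivation term $-c_1IT$. Because of this term, a colony can grow fastest at its own center and contract.

Section 2 contains the upper bounds. Section 3 gives the lower bound in an arbitrary domain. In Section 4 we construct the contracting colonies and the unbounded solutions for $d_3=0$. Section 5 concludes the paper.

## 2. Uniform Estimates

Let $\Omega$ be bounded, connected and smooth. Fix constants $0<A_0\le1\le A_1$ and $A_2,A_3>0$. We use the following conditions.

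**H(2.1):** The functions $d_1,d_2,d_3/\varepsilon,d_4$ are measurable on $Q$, with values in $[A_0,A_1]$.

**H(2.2):** $0\le s,v\le A_2$. The function $H\in C^1(R)$ is a fixed smoothed Heaviside function with $0\le H\le1$.

**H(2.3):** The initial values are nonnegative, and their norms in a fixed Hölder space are at most $A_3$.

**H(2.4):** The kinetic parameters in (1.1) are fixed positive numbers.

Under these conditions, (1.1) has a unique nonnegative weak solution, which is continuous on $\bar\Omega\times[0,\infty)$ ([18, Theorem 2.3], [12, Theorem 2.3.1]). We define $M(\varepsilon)$ as the supremum of $\|I\|_{L^\infty(Q)}$ over all coefficients and data satisfying H(2.1)-H(2.3).

Throughout, $\varepsilon$ is small. The positive constants $c,C$ depend only on $\Omega$, the $A_i$ and the kinetic parameters.

Comparison with constants gives $N,T,U\le C$. The immune growth rate $G=g(T)-a_1(1-e^{-U})$ therefore satisfies

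$$
-C\le G\le\rho,\qquad G\le\frac\rho\alpha T-k_1\le CT^2-\frac{k_1}2. \tag{2.1}
$$

In particular,

$$
I(x,t)\le(A_3+A_2t)e^{\rho t}.\tag{2.2}
$$

We recall three facts about $w_t-\nabla\cdot(d\nabla w)=F$, with $A_0\le d\le A_1$ and zero flux on $S$ (see [3, 5, 11, 17]). For $x_0\in\bar\Omega$ and $r\le r_\Omega$, write $B_r=\Omega\cap\{|x-x_0|<r\}$ and $Q_r=B_r\times(t_0-r^2,t_0]$. The local statements extend to $S$ by flattening and reflection.

**(F1)** There is $\mu\in(0,1)$ such that, for $0<\vartheta\le1$,
$$\operatorname{osc}_{Q_{\vartheta r}}w\le C\vartheta^\mu\big(\sup_{Q_r}|w|+r^2\sup_{Q_r}|F|\big).$$

**(F2)** If $w\ge0$ and $F\le0$ in $Q_r$, then $w(x_0,t_0)\le Cr^{-n-2}\iint_{Q_r}w$.

**(F3)** The fundamental solution has integral one in each space variable, and
$$0\le\Gamma(x,t;y,t-\sigma)\le C(1+\sigma^{-n/2})e^{-|x-y|^2/(C\sigma)}.$$
Without the exponential factor, the constant is independent of $A_1$.

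These facts apply to $d_3$ after the change of time $t\mapsto\varepsilon t$. We begin with the mass of immune cells.

**Lemma 2.1.** *For all $t\ge 0$, $\int_\Omega I\,dx\le C$. If $n=2$ and $r=\varepsilon^{1/4}$, then $\int_{B_r(x_0)}I\,dx\le C/L$ for all $x_0$ and $t$.*

**Proof.** By (2.1), the quantity $E=\int_\Omega\big(I+\frac{\rho}{\alpha c_2}T\big)dx$ satisfies $E'\le C-k_1E$. This proves the first bound, independently of the $d_i$.

Let $n=2$. Let $\zeta$ equal $1$ in $B_{2r}$, vanish outside $B_{\sqrt r}$, and be affine in $\log|x-x_0|$ in between. Testing the tumor equation with $T\zeta^2$ gives

$$
\int_t^{t+1}\!\!\int_{B_{2r}}IT^2\le C\int_\Omega(\zeta^2+|\nabla\zeta|^2)\le C/L. \tag{2.3}
$$

Let $\Gamma_3$ be the fundamental solution for $d_3$. By (2.1),

$$
I(x,t)\le C+C\int_0^te^{-k_1\sigma/2}\int_\Omega\Gamma_3(x,t;y,t-\sigma)(IT^2)(y,t-\sigma)\,dy\,d\sigma .
$$

Integrate over $x\in B_r$. The first term contributes at most $C\sqrt\varepsilon$. By (2.3), the points $y\in B_{2r}$ contribute at most $C/L$. For $y\notin B_{2r}$, (F3) gives

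$$\int_{B_r}\Gamma_3\,dx\le r^{-2}\int_\Omega|x-y|^2\Gamma_3\,dx\le C\sqrt\varepsilon\,\sigma .$$

By the total mass bound, these points contribute at most $C\sqrt\varepsilon$. **Q.E.D.**

The next lemma bounds $I$ by a local average at the same time. Only the spatial oscillation of $G$ enters the coefficient of this average, so the lemma is useful over long time intervals.

**Lemma 2.2.** *There is a constant $\Lambda\ge2$ with the following property. Let $0<\tau\le t_0$, $\ell=\sqrt{\varepsilon\tau}$ and $\Lambda\ell\le r_\Omega$. If $|G(x,t)-G(x_0,t)|\le\omega$ in $B_{\Lambda\ell}(x_0)\times[t_0-\tau,t_0]$, then*

$$
I(x_0,t_0)\le Ce^{2\omega\tau}\ell^{-n}\int_{B_{\Lambda\ell}}I(x,t_0)\,dx+A_2\tau e^{\rho\tau}.
$$

**Proof.** On $[t_0-\tau,t_0]$, let $J$ solve $J_t-\nabla\cdot(d_3\nabla J)=GJ$ with $J=I$ at time $t_0-\tau$. Then $0\le J\le I\le J+A_2\tau e^{\rho\tau}$. Set

$$w=J\exp\Big(\int_t^{t_0}G(x_0,\sigma)\,d\sigma\Big).$$

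In $B_{\Lambda\ell}$, the function $e^{\omega(t_0-t)}w$ is a subsolution of the pure diffusion equation, and $e^{-\omega(t_0-t)}w$ is a supersolution. By (F2),

$$
J(x_0,t_0)\le Ce^{\omega\tau}\ell^{-n}\sup_{t_0-\tau\le t\le t_0}\int_{B_\ell}w(x,t)\,dx. \tag{2.4}
$$

Let $\zeta$ solve the backward equation $\zeta_t+\nabla\cdot(d_3\nabla\zeta)=0$ in $B_{\Lambda\ell}\times(t_0-\tau,t_0)$. Prescribe $\zeta(\cdot,t_0)=1$, zero flux on $S$, and $\zeta=0$ on the rest of the lateral boundary. Extend $\zeta$ by $1$ for $t>t_0$. It remains a local weak solution, and $0\le\zeta\le1$.

Apply (F1) in reversed time, with vertex $(x_0,t_0-\tau)$ and $\vartheta=2/\Lambda$. For a fixed large $\Lambda$, we obtain $\zeta\ge1/2$ in $B_\ell\times[t_0-\tau,t_0]$.

Our supersolution dominates the forward solution which has the same value at time $t$ and the boundary conditions of $\zeta$. By duality,

$$
\int_{B_{\Lambda\ell}}w(x,t_0)\,dx\ge e^{-\omega\tau}\int_{B_{\Lambda\ell}}(w\zeta)(x,t)\,dx\ge\frac12e^{-\omega\tau}\int_{B_\ell}w(x,t)\,dx .
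$$

Combine this with (2.4) and $w(\cdot,t_0)\le I(\cdot,t_0)$. **Q.E.D.**

Put $m_\varepsilon=1$ if $n=1$, and $m_\varepsilon=1/L$ if $n=2$.

**Lemma 2.3.** *Let $n\le2$, $0<\theta\le1$, $\ell^2=\theta\varepsilon L$ and $t\ge1$. Suppose $I\le M$ in $\Omega\times[0,t]$, and put $X=M\ell^n/m_\varepsilon$. Then*

$$\operatorname{osc}_{B_{\Lambda\ell}(x_0)}G(\cdot,t)\le C_1L^{-1}\log(2+X),$$

*where $C_1$ is independent of $\theta$ and $M$.*

**Proof.** It suffices to estimate the oscillations of $T$ and $U$. Apply Duhamel's formula on $[t-1,t]$ to write

$$T(\cdot,t)=\tilde T(\cdot,t)-c_2\int_0^1w_\sigma(\cdot,t)\,d\sigma .$$

Here $\tilde T$ has bounded data and a bounded source. The function $w_\sigma$ solves the homogeneous equation with coefficient $d_2$, starting from $IT$ at time $t-\sigma$.

By (F1), the oscillations of $\tilde T$ and $U$ are at most $C\ell^\mu\le C/L$. If $w_\sigma\le Ck(\sigma)$ on $\Omega\times[t-\sigma/2,t]$, then (F1) bounds the oscillation of the remaining term by

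$$
C\int_0^1\min\{1,(\ell/\sqrt\sigma)^\mu\}\,k(\sigma)\,d\sigma. \tag{2.5}
$$

For $n=1$, Lemma 2.1 and (F3) allow $k(\sigma)=\sigma^{-1/2}$. Then (2.5) is at most $C\ell^\mu$.

For $n=2$, they allow

$$k(\sigma)=\min\{M,(L\sigma)^{-1}\}\ \text{ for }\sigma\le\sqrt\varepsilon,\qquad k(\sigma)=\sigma^{-1}\ \text{ for }\sigma>\sqrt\varepsilon.$$

To obtain $(L\sigma)^{-1}$, cover $\Omega$ by balls of radius $\varepsilon^{1/4}$ with bounded overlap and sum the Gaussian bound. Now split (2.5) at $\ell^2$ and $\sqrt\varepsilon$. The three parts are at most $CL^{-1}\log(2+X)$, $C/L$ and $C(\ell\varepsilon^{-1/4})^\mu\le C/L$. **Q.E.D.**

We can now prove the main estimate.

**Theorem 2.4.** *Under H(2.1)-H(2.4), $M(\varepsilon)\le C\Phi_n$ for all small $\varepsilon>0$.*

**Proof.** Let $M$ be the maximum of $I$ over $\bar\Omega\times[0,t^*]$, attained at $(x_0,t_0)$. We estimate $M$ independently of $t^*$.

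*The case $n\le2$.* Take $\theta=\min\{1,1/(4C_1),1/(8\rho)\}$ and $\tau=\theta L$. If $t_0\le\tau+1$, then (2.2) gives $M\le CL\varepsilon^{-1/8}\le C\Phi_n$. Otherwise, since $\Lambda\ell\le\varepsilon^{1/4}$, Lemmas 2.1-2.3 yield

$$X\le C(2+X)^{2C_1\theta}+A_2\tau\varepsilon^{-1/8}\ell^n/m_\varepsilon\le C(2+X)^{1/2}.$$

Thus $X\le C$, and $M\le Cm_\varepsilon\ell^{-n}\le C\Phi_n$.

*The case $n\ge3$.* Suppose that $\varepsilon M$ is large. Then $t_0>1$ by (2.2). Since $|s+GI|\le CM$, (F1) provides a fixed $\vartheta>0$ such that

$$I\ge M/2\quad\text{in }B_{2\vartheta\sqrt\varepsilon}(x_0)\times(t_0-4\vartheta^2,t_0].$$

In this cylinder, $T_t-\nabla\cdot(d_2\nabla T)\le-c_2MT/4$.

Let $D=B_{\vartheta\sqrt\varepsilon}(x_0)\times(t_0-\vartheta^2,t_0]$ and $r=\vartheta\sqrt\varepsilon/2$. For $(x,t)\in D$, the energy inequality with a cutoff in $Q_{2r}(x,t)$ gives $M\iint_{Q_r(x,t)}T^2\le Cr^n$. By (F2) and the Cauchy-Schwarz inequality,

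$$T(x,t)^2\le\frac{C}{Mr^2}\le\frac C{\varepsilon M}.$$

If $\varepsilon M$ exceeds a fixed constant, (2.1) now gives $s+GI\le A_2-k_1M/8<0$ in $D$. So $I$ is a strict subsolution in $D$ with a maximum at $(x_0,t_0)$. This contradicts the strong maximum principle, applied after reflection if $x_0\in S$. **Q.E.D.**

The coefficients in [18] may take any values between their two ellipticity bounds. The next theorem covers that setting. Its proof uses a weighted functional of the kind introduced by Haraux-Youkana [8] (see also [4]). Energy methods for measurable coefficients are developed in [7].

**Theorem 2.5.** *Replace H(2.1) by $\varepsilon\le d_i(x,t)\le A_1$ for $i=1,\dots,4$. Then*

$$I\le C\min\{\varepsilon^{-n/2},\ \varepsilon^{-1}L\}\quad\text{in }Q.$$

**Proof.** By the last statement in (F3) and interpolation, for $t\ge1$ and $p\ge1$,

$$
\|I(t)\|_\infty\le C+C\varepsilon^{-n/(2p)}\|I(t-1)\|_p. \tag{2.6}
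$$

Times $t\le1$ are covered by (2.2). Taking $p=1$ gives the first bound.

Let $\bar T\ge1$ be a fixed upper bound for $T$. Put $B=4A_1\bar T^2/\varepsilon$ and $\phi=B+T^2\le2B$. For $p\ge2$ let $E=\int_\Omega I^p\phi\,dx$. The diffusion terms contribute to $E'$ the amount

$$
-\int_\Omega\Big[d_3p(p-1)\phi I^{p-2}|\nabla I|^2+2p(d_2+d_3)TI^{p-1}\nabla I\cdot\nabla T+2d_2I^p|\nabla T|^2\Big].
$$

This is nonpositive, because $(d_2+d_3)^2T^2\le d_2d_3B$ and $p^2\le2p(p-1)$.

By (2.1), the integrand contributed by the reaction terms is at most

$$
p\phi\big(A_2I^{p-1}-\tfrac{k_1}2I^p\big)+T^2I^p(CpB-2c_2I).
$$

If $I\ge J:=C_2pB$, with $C_2$ large and independent of $p$, this is at most $-k_1p\phi I^p/4$. Hence

$$E'\le-\tfrac{k_1}4pE+CpBJ^p.$$

It follows that $E\le CBJ^p$, and so $\|I(t)\|_p\le Cp/\varepsilon$. Take $p=2+L$ in (2.6). **Q.E.D.**

## 3. Lower Bounds in an Arbitrary Domain

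The sign of $\max_{[0,K]}g$ decides whether the bound must deteriorate.

**Theorem 3.1.** *Assume H(2.1)-H(2.4).*

*(a) If $\max_{[0,K]}g<0$, then $M(\varepsilon)\le C$.*

*(b) Suppose $\max_{[0,K]}g>0$, and let $A_2,A_3$ be sufficiently large in terms of $\Omega$ and the kinetic parameters. Then $M(\varepsilon)\ge c\Psi_n$ for all small $\varepsilon>0$. The examples have $d_1=d_2=d_4=1$ and $d_3=\varepsilon$. In particular, $c\Phi_n\le M(\varepsilon)\le C\Phi_n$ for $n=1,2$.*

In case (b), let $T_-\in(0,K)$ be the first zero of $g$. Since $g$ is concave, $g'(T_-)>0$. We first construct a background state which leaves room for a new immune colony.

**Lemma 3.2.** *Fix $x_0\in\Omega$. For small $\delta>0$, there are smooth functions $T^*$ and $I^*\ge0$, constant near $S$, such that*

$$\Delta T^*+f(T^*)=c_2I^*T^*,\qquad T_--2\delta\le T^*\le T^*(x_0)=T_-+\delta,$$

*and $T^*\le T_--\delta$ on the support of $I^*$.*

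**Proof.** Let $P$ be the radial solution of $\Delta P+f(P)=0$ with $P(x_0)=T_-+\delta$. Since $f(T_-)>0$, it decreases to $T_--4\delta$ at a distance $O(\sqrt\delta)$ from $x_0$.

Choose a smooth convex function $\psi$ with $\psi(z)=z$ for $z\ge T_--\delta$, and $\psi(z)=T_--2\delta$ for $z\le T_--3\delta$. Set $T^*=\psi(P)$, extended as a constant. Then

$$
\Delta T^*+f(T^*)=\psi''(P)|\nabla P|^2+(1-\psi'(P))f(P)+f(\psi(P))-f(P).
$$

By convexity, $0\le\psi(P)-P\le3\delta(1-\psi'(P))$. Hence the right side is at least $(1-\psi'(P))(f(P)-C\delta)\ge0$. It vanishes where $P\ge T_--\delta$. Dividing it by $c_2T^*$ defines $I^*$. **Q.E.D.**

**Proof of Theorem 3.1.** For (a), compare $T$ with a solution of $z'=f(z)$. After a fixed time we have $G\le-c$. The conclusion follows from (2.2) and the maximum principle.

For (b), fix $\delta<T_-/4$ in Lemma 3.2 so small that $T_-+\delta<K$ and $g$ is increasing on $[0,T_-+\delta]$. Then $g(T^*)\le g_0:=g(T^*(x_0))$ and $g_0>0$.

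*Step 1. The data.* Take $N_0=U_0=v=0$, so that $N=U=0$. Let $\zeta\ge0$ be smooth and supported in the unit ball, with $\zeta(0)>0$. Set

$$T_0=T^*,\qquad I_0=I^*+Z_0,\qquad Z_0=\varepsilon\,\zeta\big((x-x_0)/\sqrt\varepsilon\big).$$

Solve the equations for $T$ and $I$ with $s=I^*\max\{-g(T),0\}$. This semilinear system has a global solution with $0\le T\le K$. Along it, $s$ is a function of $(x,t)$ with $0\le s\le C$. We regard this function as the prescribed source. The data are then admissible for large $A_2,A_3$.

Let $h(t)=\varepsilon e^{g_0t}(1+t)^{-n/2}$. For $\eta\in(0,1)$ to be chosen, let $t_1$ be the first time at which $h=\eta\Psi_n$. Then $t_1\le CL$ and

$$
h(t)\le C\eta\Psi_ne^{-g_0(t_1-t)/2},\qquad0\le t\le t_1. \tag{3.1}
$$

The constants in this proof are independent of $\eta$. Let $t_2\le t_1$ be maximal such that

$$
\sup_{t\le t_2}\|T-T^*\|_\infty\le\frac\delta2,\qquad\int_0^{t_2}\|g(T)-g(T^*)\|_\infty\,dt\le1. \tag{3.2}
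$$

*Step 2. The immune density on $[0,t_2]$.* On this interval $s=-g(T)I^*$. Put $\mathcal P=\partial_t-\varepsilon\Delta-g(T)$. Then $I=I^*+Z_1+Z_2$, where

$$\mathcal PZ_1=0,\quad Z_1(0)=Z_0,\qquad\mathcal PZ_2=\varepsilon\Delta I^*,\quad Z_2(0)=0 .$$

By (3.2), $0\le Z_1\le e^{1+g_0t}e^{\varepsilon t\Delta}Z_0$. Therefore

$$
\|Z_1(t)\|_\infty\le Ch(t),\qquad\|Z_1(t)\|_1\le C(\varepsilon L)^{n/2}h(t). \tag{3.3}
$$

Choose a smooth function $0\le\chi\le1$ with $\chi=0$ where $T^*\le T_--\delta$, and $\chi=1$ where $T^*\ge T_--\delta/2$. By (3.2), $g(T)\le\rho\chi$. The function $W=C_3\varepsilon(1+t)e^{-\rho(t_1-t)\chi}$ has zero flux on $S$ and satisfies

$$\mathcal PW\ge\Big(\frac1{1+t}-C\varepsilon L^2\Big)W\ge\frac W{2(1+t)}\ge\varepsilon|\Delta I^*|.$$

The last inequality holds for large $C_3$, since $\chi=0$ on the support of $I^*$. Hence $|Z_2|\le W\le C\varepsilon L$.

*Step 3. The effect on the tumor.* The function $p=T/T^*-1$ vanishes initially, has zero flux, and solves

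$$p_t-\Delta p-2\nabla\log T^*\cdot\nabla p+\frac{r_2T}Kp=-c_2\frac T{T^*}(Z_1+Z_2).$$

On $[0,t_2]$ we have $r_2T/K\ge c$ and $T/T^*\le2$. The Neumann semigroup of $\Delta+2\nabla\log T^*\cdot\nabla$ is a positive contraction in $L^\infty$. At time $\sigma$, its norm from $L^1$ to $L^\infty$ is at most $C(1+\sigma^{-n/2})$. Thus (3.3) gives

$$
\|p(t)\|_\infty\le C\varepsilon L+C\int_0^th(t-\sigma)\,e^{-c\sigma}\min\{1,(\varepsilon L)^{n/2}(1+\sigma^{-n/2})\}\,d\sigma .
$$

Without the factor $h$, the integral is at most $C(\varepsilon L)^{1/2}$, $C\varepsilon L^2$ or $C\varepsilon L$, for $n=1$, $n=2$ or $n\ge3$. In each case this is $C/\Psi_n$. By (3.1),

$$\|T(t)-T^*\|_\infty\le C\varepsilon L+C\eta e^{-g_0(t_1-t)/2}.$$

Fix $\eta$ small. For small $\varepsilon$, both inequalities in (3.2) are then strict. Consequently $t_2=t_1$.

*Step 4. The height at time $t_1$.* In $D=B_{\varepsilon^{1/4}}(x_0)$ we have $g(T^*)\ge g_0-C\varepsilon^{1/4}$. By (3.2) and comparison,

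$$Z_1(x_0,t_1)\ge e^{g_0t_1-2}\,(e^{\varepsilon t_1\Delta_D}Z_0)(x_0),$$

where $\Delta_D$ is the Dirichlet Laplacian in $D$.

The corresponding heat flow in $R^n$ is at least $c\varepsilon(1+t_1)^{-n/2}$ at $x_0$. On $\partial D$ it stays below $C\exp(-c\varepsilon^{-1/2}/L)$. By the maximum principle, the two flows differ by at most this amount. We conclude that

$$I(x_0,t_1)\ge c\,h(t_1)-C\varepsilon L\ge\tfrac12c\eta\Psi_n .$$

**Q.E.D.**

**Corollary 3.3.** *Let the parameters and $A_2,A_3$ be as in Theorem 3.1(b). The best uniform bound for $I$ over all measurable coefficients with $\varepsilon\le d_i\le A_1$ is $\varepsilon^{-\min\{n/2,1\}+o(1)}$ as $\varepsilon\to0$.*

This follows from Theorems 2.5 and 3.1. It gives the exact exponent of the lower ellipticity bound in Theorem 2.3 of [18].

## 4. Self-Focusing of Immune Cells

In this section we reach the rate $\varepsilon^{-1}$ without any source. We assume:

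**H(4.1):** $\Omega$ is a ball centered at the origin, $\gamma:=-g'(K)>0$, and $0<\kappa:=-g(K)\le\kappa_0$.

The small number $\kappa_0$ will depend on $\Omega$ and on the kinetic parameters other than $k_1$. The condition holds if $\rho\alpha/(\alpha+K)^2<c_1<\rho/(\alpha+K)$ and $k_1$ is slightly larger than $\rho K/(\alpha+K)-c_1K$.

Taking $N=U=s=v=0$, $d_2=1$ and $d_3=\varepsilon\ge0$, we obtain

$$
T_t=\Delta T+f(T)-c_2IT,\qquad I_t=\varepsilon\Delta I+g(T)I. \tag{4.1}
$$

Let $R_b=(b-\Delta)^{-1}$ with the Neumann condition, and let $R=R_{r_2}$. Fix a radius $r_0$ smaller than that of $\Omega$. Let $\varphi\ge0$ be smooth, radial and nonincreasing, equal to $1$ in $B_{r_0/4}$ and to $0$ outside $B_{r_0/2}$. We use the data

$$
I_0=\lambda\varphi,\qquad T_0=K-c_2K\,RI_0. \tag{4.2}
$$

**Theorem 4.1.** *There are $\kappa_0,r_0>0$ such that, under H(4.1), the following statements hold with $\lambda$ in a compact interval of $(0,\infty)$ independent of $\varepsilon$.*

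*(a) If $n\ge3$, then for each small $\varepsilon>0$ some solution of (4.1)-(4.2) satisfies $\sup_QI\ge c/\varepsilon$. Consequently, if $A_3$ is large enough, $c/\varepsilon\le M(\varepsilon)\le C/\varepsilon$.*

*(b) If $\varepsilon=0$ and $n\ge1$, then some solution of (4.1)-(4.2) is global and has bounded mass, while $\sup_QI=\infty$.*

The proof needs two lemmas. Write

$$G=g(T),\qquad q=\gamma c_2K,\qquad V=qRI,\qquad y(t)=V(0,t).$$

Let $\lambda_0<\lambda_1$ be the values of $\lambda$ for which $y(0)=\kappa/2$ and $y(0)=3\kappa$. The first lemma uses Ważewski's shooting argument.

**Lemma 4.2.** *Let $0<\delta\le1/9$. If $\kappa>0$ and $\varepsilon\ge0$ are sufficiently small, then there is $\lambda\in[\lambda_0,\lambda_1]$ for which one of the following holds.*

*(i) $\varepsilon qI\ge\kappa^2$ at some point.*

*(ii) For all $t\ge0$, the functions $I,V,-T$ are radially nonincreasing, $T\ge K/2$, $g'(T)\le-\gamma/2$, and*

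$$
(1-\delta)V\le G+\kappa\le(1+\delta)V,\qquad\kappa/2\le y\le3\kappa. \tag{4.3}
$$

**Proof.** Put $u=K-T\ge0$. We work on the maximal time interval on which $u\le4\kappa/\gamma$. For small $\kappa$, we have $T\ge K/2$, $g'(T)\le-\gamma/2$ and $|G|\le C\kappa$ there. In this proof $C$ is independent of $\kappa$.

*Monotonicity.* The solution is radial. On the half ball $\Omega\cap\{x_1>0\}$, the functions $W=\partial_1T$ and $Z=-\partial_1I$ have zero boundary values and solve

$$
\begin{aligned}
W_t-\Delta W&=(f'(T)-c_2I)W+c_2TZ,\\
Z_t-\varepsilon\Delta Z&=GZ-g'(T)IW.
\end{aligned}\tag{4.4}
$$

The elliptic maximum principle on the half ball shows that $R$ preserves radial monotonicity. Hence $W,Z\ge0$ initially. The system (4.4) is cooperative, so they stay nonnegative, also when $\varepsilon=0$. In particular, $y=\max V$.

*Comparison of $u$ and $V$.* With $\beta=r_2T/K=r_2+O(\kappa)$, we have

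$$
\begin{aligned}
(\partial_t-\Delta+\beta)u&=c_2TI,\\
(\partial_t-\Delta+\beta)R_bI&=(1-\varepsilon)I+(\beta-(1-\varepsilon)b)R_bI+R_b(GI).
\end{aligned}
$$

Let $b_\pm=(1\pm\delta')r_2$, and let $\kappa,\varepsilon$ be small in terms of $\delta'>0$. The last right side is then at least $(1-\varepsilon)I$ for $b=b_-$, and at most $I$ for $b=b_+$. By (4.2) and comparison,

$$(1-\delta')c_2K\,R_{b_+}I\le u\le(1+\delta')c_2K\,R_{b_-}I .$$

The kernel of $R$ is comparable to $1$, $\log(C/|x-z|)$ or $|x-z|^{2-n}$, according to the dimension. Hence $R^2\le CR$ as kernels. The resolvent identity then gives

$$(1-C\delta')R\le R_{b_+}\le R_{b_-}\le(1+C\delta')R.$$

Also $G+\kappa=(1+O(\kappa))\gamma u$. For small $\delta'$, both $\gamma u$ and $G+\kappa$ therefore lie between $(1-\delta)V$ and $(1+\delta)V$. In particular, $u<4\kappa/\gamma$ as long as $y\le3\kappa$. All these conclusions thus persist as long as $y\le3\kappa$.

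*Shooting.* Assume that (i) fails for every $\lambda$. We have

$$V_t=\varepsilon\Delta V+qR(GI),\qquad\Delta V=r_2V-qI.$$

If $y=\kappa/2$, then $G<0$ everywhere and $\Delta V(0,t)\le0$. Thus $y'<0$.

Next,

$$(r_2-\Delta)V^2=2qVI-r_2V^2-2|\nabla V|^2\le2qVI,$$

so $qR(VI)\ge V^2/2$. If $y=3\kappa$, it follows that

$$y'\ge-\varepsilon qI(0,t)-\kappa y+\tfrac12(1-\delta)y^2\ge\kappa^2-\varepsilon qI(0,t)>0.$$

Consider the set of $\lambda$ for which $y$ reaches $\kappa/2$ first, and the set for which it reaches $3\kappa$ first. These sets are disjoint and contain $\lambda_0$ and $\lambda_1$, respectively. Both are relatively open, by the strict crossings and continuous dependence. They cannot cover $[\lambda_0,\lambda_1]$. Any remaining $\lambda$ satisfies (ii). **Q.E.D.**

The second lemma will show that the center of the colony grows at a rate exceeding the average rate by a fixed amount.

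**Lemma 4.3.** *Let $n\ge3$. There are $\theta\in(0,1)$ and $r_0>0$ such that every bounded, radial, nonincreasing $J\ge0$ vanishing outside $B_{r_0}$ satisfies*

$$\int_\Omega J\,RJ\le\theta\,(RJ)(0)\int_\Omega J .$$

**Proof.** The ratio of the kernel of $R$ to $|x-z|^{2-n}$ tends to a positive constant as $x,z\to0$. It is therefore enough to treat the latter kernel.

The potential $P_b$ of the indicator of $B_b$ is a dimensional multiple of $b^2-\frac{n-2}n|x|^2$ in $B_b$. For $a\le b$ and $\xi=a/b$, we find

$$
\frac{2\int_{B_a}P_b}{P_b(0)|B_a|+P_a(0)|B_b|}=\frac{2\xi^{n-2}}{1+\xi^{n-2}}\Big(1-\frac{n-2}{n+2}\xi^2\Big).
$$

The maximum of the right side on $[0,1]$ is less than $1$. Moreover, $\int_{B_a}P_b=\int_{B_b}P_a$. Write $J$ as a positive superposition of indicators of concentric balls, and integrate over both radii. **Q.E.D.**

**Proof of Theorem 4.1.** For $n\ge3$, take $\theta,r_0$ from Lemma 4.3. Choose $\delta\le1/9$ so small that

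$$\frac{1-\delta}{(1+\delta)\theta}=1+2c_*\quad\text{with }c_*>0.$$

For $n\le2$, take $\delta=1/9$ and any $r_0$. Lemma 4.2 determines $\kappa_0$. From now on, constants may depend on $\kappa$.

*(a)* Fix $0<\eta<\kappa^2/q$. Suppose that, along a sequence $\varepsilon\to0$, we have $I\le M:=\eta/\varepsilon$ for all $\lambda\in[\lambda_0,\lambda_1]$. Take the solution in Lemma 4.2(ii). Let $t_1=\varepsilon^{-1/4}$, let $\bar y$ be the mean of $y$ over $[0,t_1]$, and put $m(t)=\int_\Omega I\,dx$.

We first show that almost all the mass stays in $B_{r_0}$. Let $\chi$ be smooth, equal to $0$ in $B_{r_0/2}$ and to $1$ outside $B_{r_0}$. Then $\lambda\exp(Ct-\chi/\sqrt\varepsilon)$ is a supersolution for $I$. On the other hand, $G\ge-\kappa$ gives $m(t)\ge ce^{-\kappa t}$. So the fraction of the mass outside $B_{r_0}$ is $o(1)$, uniformly for $t\le t_1$.

Let $J=I\,\mathbf 1_{B_{r_0}}$. By Lemma 4.3 and the symmetry of $R$,

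$$\int_\Omega IV=q\int_\Omega J\,RJ+q\int_\Omega(I-J)R(I+J)\le(\theta+o(1))\,y\,m .$$

Hence (4.3) gives

$$m'/m\le-\kappa+(1+\delta)\theta y+o(1).$$

Next, $\kappa/2\le y\le C(Mr^2+r^{2-n}m)$ for every $r>0$. Taking $r^2$ to be a small multiple of $1/M$ gives $m\ge cM^{1-n/2}$. Since $t_1^{-1}\log M\to0$, integration over $[0,t_1]$ yields $(1+\delta)\theta\bar y\ge\kappa-o(1)$. Equivalently,

$$
(1-\delta)\bar y\ge(1+2c_*)\kappa-o(1). \tag{4.5}
$$

We now turn to the center. Since $V$ is radial and $\Delta V\ge-qM$,

$$V(x,t)\ge y(t)-\frac{qM}{2n}|x|^2.$$

Set $r^2=2nc_*\kappa/(qM)$. For small $\varepsilon$, we have $r<r_0/4$, and

$$G\ge(1-\delta)y-(1+c_*)\kappa\quad\text{in }B_r.$$

The first Dirichlet eigenvalue of $-\varepsilon\Delta$ in $B_r$ equals $C_4\eta$, with $C_4$ independent of $\eta$ and $\varepsilon$. Comparison with the corresponding eigenfunction, together with (4.5), gives

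$$
\frac1{t_1}\log\frac M\lambda\ge\frac1{t_1}\log\frac{I(0,t_1)}\lambda\ge(1-\delta)\bar y-(1+c_*)\kappa-C_4\eta\ge c_*\kappa-C_4\eta-o(1).
$$

The left side tends to zero. This is a contradiction if $\eta<c_*\kappa/C_4$, which proves the lower bound. The upper bound is Theorem 2.4.

*(b)* For $\varepsilon=0$, the solution is global by (2.2), and the total mass estimate of Lemma 2.1 still holds. Alternative (i) is impossible, so take the solution in (ii). We have $I=\lambda\varphi\exp\int_0^tG$, and thus $I=0$ outside $B_{r_0/2}$.

Suppose $I\le M<\infty$. The kernel of $R$ is integrable, $I$ is radially nonincreasing, and $y\ge\kappa/2$. Hence there is $r_*>0$ with $I(r_*e_1,t)\ge c$ for all $t$. Here the constants may depend on $M$.

It follows that $Z=-\partial_1I$ has integral at least $c$ over the set

$$\{r_*\le|x|\le r_0/2,\ x_1\ge|x|/2\},$$

which is compact in the open half ball. By (4.4), $W_t-\Delta W+CW\ge cZ$. The Dirichlet heat kernel of the half ball is bounded below on compact subsets for times in $[1/2,1]$. Duhamel's formula therefore gives $W\ge c$ on the segment from $r_*e_1/2$ to $r_*e_1$, for all $t\ge1$.

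Since $g'(T)\le-\gamma/2$, we obtain

$$\frac d{dt}\log\frac{I(0,t)}{I(r_*e_1,t)}=G(0,t)-G(r_*e_1,t)\ge c,\qquad t\ge1.$$

But the quotient is at most $M/c$, which is a contradiction. **Q.E.D.**

**Remark 4.1.** The quotient of the densities at two points was used for the shadow system in [13, Lemma 3.4]. Here the tumor has finite diffusivity, and its spatial variation is what separates the two growth rates.

**Remark 4.2.** For fixed $\varepsilon>0$, the lower bounds in Theorems 3.1(b) and 4.1(a) are reached in finite time, after decreasing $c$. By continuous dependence, they also hold for some strictly positive $N_0,I_0,U_0,s,v$, which may depend on $\varepsilon$.

## 5. Conclusion

We have studied how far the uniform estimate of [18] can be improved when immune cells diffuse slowly. Suppose $\max_{[0,K]}g>0$ and the fixed bounds on the data are large enough. Then the exponent of the lower ellipticity bound is $\min\{n/2,1\}$. Under H(2.1), the best constant has the exact order $(\varepsilon L)^{-1/2}$ in one dimension and $(\varepsilon L^2)^{-1}$ in two.

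For $n\ge3$, the exact order is $\varepsilon^{-1}$ under the additional condition H(4.1). Under that condition, uniform boundedness also fails in every dimension when $d_3=0$. For other domains and parameters with $n\ge3$ and $\max_{[0,K]}g>0$, we have only located the best constant between $c(\varepsilon L)^{-1}$ and $C\varepsilon^{-1}$. The borderline case $\max_{[0,K]}g=0$ also remains open.

## References

[1] N. D. Alikakos, $L^p$ bounds of solutions of reaction-diffusion equations, *Comm. Partial Differential Equations* 4 (1979).

[2] F. Ansarizadeh, M. Singh and D. Richards, Modelling of tumor cells regression in response to chemotherapeutic treatment, *Appl. Math. Model.* 48 (2017).

[3] D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa* 22 (1968).

[4] A. Barabanova, On the global existence of solutions of a reaction-diffusion equation with exponential nonlinearity, *Proc. Amer. Math. Soc.* 122 (1994).

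[5] D. Daners, Heat kernel estimates for operators with boundary conditions, *Math. Nachr.* 217 (2000).

[6] L. G. de Pillis and A. Radunskaya, The dynamics of an optimally controlled tumor model: a case study, *Math. Comput. Modelling* 37 (2003).

[7] W. E. Fitzgibbon, J. Morgan, B. Q. Tang and H.-M. Yin, Reaction-diffusion-advection systems with discontinuous diffusion and mass control, *SIAM J. Math. Anal.* 53 (2021).

[8] A. Haraux and A. Youkana, On a result of K. Masuda concerning reaction-diffusion equations, *Tohoku Math. J.* 40 (1988).

[9] S. Härting and A. Marciniak-Czochra, Spike patterns in a reaction-diffusion-ODE model with Turing instability, arXiv:1303.5362.

[10] V. A. Kuznetsov, I. A. Makalkin, M. A. Taylor and A. S. Perelson, Nonlinear dynamics of immunogenic tumors: parameter estimation and global bifurcation analysis, *Bull. Math. Biol.* 56 (1994).

[11] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

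[12] X. Liu and H.-M. Yin, On a mathematical model describing chemotherapeutic drug treatment for tumor cells, arXiv:2602.04025.

[13] A. Marciniak-Czochra, S. Härting, G. Karch and K. Suzuki, Dynamical spike solutions in a nonlocal model of pattern formation, arXiv:1307.6236.

[14] A. Marciniak-Czochra, G. Karch, K. Suzuki and J. Zienkiewicz, Diffusion-driven blowup of nonnegative solutions to reaction-diffusion-ODE systems, arXiv:1511.02510.

[15] R. H. Martin and M. Pierre, Nonlinear reaction-diffusion systems, in *Nonlinear Equations in the Applied Sciences*, Academic Press, 1992.

[16] J. Morgan, B. Q. Tang and H.-M. Yin, Existence, stability and optimal drug dosage for a reaction-diffusion system arising in a cancer treatment, arXiv:2408.02227.

[17] J. Nash, Continuity of solutions of parabolic and elliptic equations, *Amer. J. Math.* 80 (1958).

[18] H.-M. Yin, On a mathematical model arising from an optimal chemotherapeutic drug treatment for tumor cells, arXiv preprint, December 2022.
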